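# Sparse Principal Differences: A Polynomial-Time Additive Approximation Scheme for Isotropic Log-Concave Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal differences analysis (SPARDA) explains how two distributions on $\mathbb R^d$ differ by finding the $k$-sparse projection that maximizes their Wasserstein distance. We solve this nonconvex problem to any fixed additive error $\epsilon$ when the populations are log-concave with identity covariance and bounded means. The algorithm takes polynomial time uniformly in $k$, uses $\mathrm{poly}(k)\log d$ samples, and assumes nothing about how the populations differ. It extends to bounded reweightings of laws with a Poincaré inequality, when the covariances are spiked or have a sufficiently small restricted isometry constant. Any bounded shared covariance is allowed if $O(k/\epsilon^2)$ features may be used. For strongly log-concave populations with such covariances the time is $d^{\mathrm{poly}(1/\epsilon)}$, a form that statistical query algorithms cannot improve. In contrast, finding a near-optimal $k$-sparse projection is NP-hard for correlated Gaussians and for isotropic sub-Gaussian populations.

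## 1 Introduction

When two populations are profiled on thousands of features, a $p$-value is rarely the end of the analysis. One wants a short list of features, and a way of combining them, that displays the difference. Mueller and Jaakkola [1] formalized this as SPARDA: find the sparse vector $\beta$ for which $\beta^TX$ and $\beta^TY$ are farthest apart in Wasserstein distance. The criterion is sensitive to changes in shape and dependence as well as in means and variances.

Their theory describes the exact maximizer, which their algorithms need not find, and exhaustive search visits $\binom dk$ supports. They closed by asking which properties of the two distributions, in the spirit of restricted isometry or spiked covariance, would guarantee success in high dimensions.

We give such properties, together with a new algorithm that exploits them. One is a Poincaré inequality, which holds for every log-concave law of bounded covariance. The other is either of the two classical covariance conditions. Under these hypotheses we find a nearly optimal projection with at most $k$ nonzero entries in polynomial time, from $\mathrm{poly}(k)\log d$ samples, for each fixed accuracy. (In the restricted isometry case, the isometry constant limits the accuracy.) We also approximate the smallest set of features whose deletion makes all sparse differences small, a version of question (Q2) of [1]. Neither hypothesis can simply be dropped.

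The method rests on a seminorm $N$ that is computed from the data by semidefinite programming. If $N(\beta-m)$ is small, the projections along $\beta$ and $m$ nearly agree up to a shift and added Gaussian noise. Yet $N$ is so weak that a random Gaussian vector lands near the optimal direction with probability $1/\mathrm{poly}(d)$. Given such a guess, what remains is a convex program. Its solution can be rounded to a sparse vector, because independent rounding also acts on the projection as Gaussian noise.

## 2 Related Work

SPARDA is a form of projection pursuit [2], and its dense version is now called the max-sliced Wasserstein distance [3]. Existing algorithms solve convex relaxations [1, 4] or reach stationary points [5], and the empirical problem is NP-hard in the worst case [6]. Hu and Lin [7] develop tests based on a sparse max-sliced statistic. Niles-Weed and Rigollet [8] give evidence of a computational gap in a spiked transport model.

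Sparse PCA is a special case of SPARDA. It has efficient algorithms when there is a sparse leading eigenvector [9, 10] or low rank [11], but no approximation scheme in general unless P = NP [12]. Non-Gaussian component analysis [13] uses higher-order structure, but requires an independent Gaussian complement. Sum-of-squares methods certify upper bounds on directional moments of Poincaré, sub-Gaussian and log-concave laws [14, 15, 16]. Those bounds lose constant factors and do not locate a best sparse direction. We know of no earlier polynomial-time guarantee of near-optimality for SPARDA over a comparable nonparametric class when $k$ grows.

Several of our ingredients are borrowed.

- Our certificates are computable substitutes for Stein kernels [19, 20].
- Appell polynomials and cumulant bounds are central to the recent proofs of the Kannan–Lovász–Simonovits (KLS) conjecture [17, 18]. Iterating the Poincaré inequality appears in [14].
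- The random guess comes from the proof of the dual Sudakov inequality [21]. It is related to random tensor contractions [22] and to gradient complexity [23].
- The relaxation and its rounding adapt [24]. We analyze the rounding by the two-copy method of [25].
- The lower bounds build on exact cover reductions [26] and parity arguments [27].

## 3 General Framework

We observe $n$ independent samples from each of $X,Y\in\mathbb R^d$, with $d\ge2$. Write $|\cdot|$ for the Euclidean norm and set

$$\Delta(\beta)=W_2(\beta^TX,\beta^TY),\qquad \mathcal S_k=\{\beta:|\beta|\le1,\ \|\beta\|_0\le k\},\qquad \mathrm{OPT}_k=\max_{\mathcal S_k}\Delta .$$

The objective of [1] is $\Delta^2$. Since $\Delta$ will be bounded, additive guarantees transfer to it. We also use the convex set $\mathcal U_k=\{\beta:|\beta|\le1,\ \|\beta\|_1\le\sqrt k\}\supseteq\mathcal S_k$. For either population, $\mu$ is the mean, $\Sigma$ is the covariance, and $\Sigma^{\rm off}$ is $\Sigma$ with its diagonal set to zero.

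Let $\mathcal P_t$ be the polynomials on $\mathbb R^d$ of degree at most $t$, identified with their coefficient vectors. Define

$$S_i(p)=\mathbb E[(X_i-\mu_i)p(X)]-\mathbb E[(\Sigma\nabla p(X))_i],\qquad H_0(a,b)=\mathbb E[\nabla a(X)^T\nabla b(X)].$$

The functionals $S_i$ measure the failure of Gaussian integration by parts.

**Definition.** A *Stein certificate* of degree $t$, constant $L$ and tolerance $\zeta$ consists of matrices $B_1,\dots,B_d:\mathcal P_t\to\mathbb R^d$ and a positive definite form $H$ on $\mathcal P_t$ such that:

- **(C1)** $|S_i(p)-\sum_j(B_i\,\partial_jp)_j|\le\zeta$ for all $i$ and all monomials $p\in\mathcal P_t$;
- **(C2)** $|H(a,b)-H_0(a,b)|\le\zeta$ for all monomials $a,b\in\mathcal P_t$;
- **(C3)** $\sum_iB_i^TB_i\preceq L^2H$ and $\sum_iB_iH^{-1}B_i^T\preceq L^2I$.

Its seminorm is $N(u)=L^{-1}\big\|\sum_iu_iB_iH^{-1/2}\big\|_{\rm op}$.

By Schur complements, finding $(B,H)$ is a semidefinite program. It needs the moments only entry by entry, which is why the sample size is logarithmic in $d$.

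## 4 SPARDA using Stein Certificates

### 4.1 Convex relaxation

We replace $\beta_i$ by a random variable with mean $m_i$ and second moment $s_i$, which is nonzero with probability at most $p_i$. The relaxation depends on several guesses: an *anchor* $z\in\mathbb R^d$, the positions $J$ and values $c$ of a few large entries, and scalars $a_P,b_P$ for $P\in\{X,Y\}$. With hats denoting estimates, its constraints are

$$\begin{gathered}
0\le p_i\le1,\quad s_i\ge0,\quad m_i^2\le s_ip_i,\quad \textstyle\sum_ip_i\le k,\quad\sum_is_i\le1,\\
(m_i,s_i,p_i)=(c_i,c_i^2,1)\ \ (i\in J),\qquad s_i\le\rho^2p_i\ \ (i\notin J),\\
|\hat\mu_P^Tm-a_P|\le\epsilon^2,\qquad \textstyle\big|\sum_i(\hat\Sigma_P)_{ii}s_i-b_P\big|\le\epsilon^2,\qquad \mathcal N(m-z)\le\eta .
\end{gathered}\tag{1}$$

Below, $K$ is the constant in the assumptions of §5, and $C$ denotes constants depending only on $K$.

---

**ANCHOR Algorithm:** Returns a nearly optimal $k$-sparse projection.

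**Input:** samples of $X$ and $Y$, sparsity $k$, accuracy $\epsilon$.

**Parameters:** $t,L,\zeta,\eta,\rho$ as in §S1.1, and $\Gamma=C\sqrt{t\log d}$.

1. Replace each sample $x$ by $\sqrt{1-\epsilon^2}\,x+\epsilon G$ with fresh $G\sim N(0,I)$. Hold out half of the data. From the rest, estimate all moments of order at most $2t$ by medians of means.
2. Solve (C1)–(C3) for each population, using the estimates and tolerance $\zeta/2$. Call the seminorms $N_X,N_Y$.
3. For each of $\Sigma_X^{\rm off}$, $\Sigma_Y^{\rm off}$ and $\Sigma_X-\Sigma_Y$, find a symmetric $F_j$ with $\|F_j\|_F\le K\sqrt{\log d}$ and entries within $\zeta/2$ of the estimates. Use $F_j=0$ if there is none. Set $\mathcal N(u)=\max\{N_X(u),N_Y(u),|F_1u|,|F_2u|,|F_3u|\}$.
4. Draw $z\sim N(0,(\eta/2\Gamma)^2I)$.
5. Enumerate all $J$ of size $\min(k,\rho^{-2})$, all $c\in(\rho^2\mathbb Z\cap[-1,1])^J$, and all $a_P,b_P\in\epsilon^2\mathbb Z\cap[-C,C]$. Whenever (1) is feasible, round a solution as in §4.2 and record it.
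6. Repeat Steps 4–5 $\lceil Ce^{2\Gamma^2/\eta^2}\log d\rceil$ times.

**Output:** the recorded vector with the largest held-out score (§S1.1).

---

### 4.2 Rounding after relaxation

Independently for each $i$, set $\beta_i=0$ with probability $1-p_i$. Otherwise set $\beta_i=\pm\sqrt{s_i/p_i}$, with a sign of mean $m_i/\sqrt{s_ip_i}$. If $s_ip_i=0$, set $\beta_i=0$. Then $\mathbb E\beta_i=m_i$ and $\mathbb E\beta_i^2=s_i$. The entries in $J$ are deterministic, and the others have magnitude at most $\rho$. Finally, keep the $k$ largest entries in magnitude and project onto the unit ball.

### 4.3 Strongly correlated features

When the populations share a general covariance, we replace (1) by

$$\min\ m^T\hat\Sigma_Xm\quad\text{subject to}\quad m\in\mathcal U_k,\quad|\hat\mu_P^Tm-a_P|\le\epsilon^2,\quad\mathcal N(m-z)\le\eta. \tag{2}$$

Here $\hat\Sigma_X$ is any positive semidefinite matrix with entries within $\zeta/2$ of the estimates. We keep the $\lceil k/\epsilon^2\rceil$ largest entries of the solution and record the result.

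## 5 Theoretical Results

Fix $K\ge1$. The constants in $C$, $O(\cdot)$ and $\mathrm{poly}(\cdot)$ depend only on $K$. We count arithmetic operations and treat convex programs as solved exactly. Proofs are in the Supplementary Information. We use the following assumptions.

**(A1)** Each population has density at most $K$ with respect to some law $Q$ with mean of norm at most 1 and with $\mathrm{Var}_Qf\le\mathbb E_Q|\nabla f|^2$ for all locally Lipschitz $f$. The law $Q$ is unknown and may differ between populations.

**(A1′)** Each population is a 1-Lipschitz image of a standard Gaussian vector of any dimension, with mean of norm at most 1. This implies (A1).

**(A2)** Each covariance is either *spiked*, meaning $\|\Sigma^{\rm off}\|_F\le K\sqrt{\log d}$, or satisfies *restricted isometry*, meaning $|\beta^T\Sigma^{\rm off}\beta|\le\delta$ on $\mathcal S_{2k}$. We take $\delta=0$ if both are spiked.

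**(A3)** $\|\Sigma_X-\Sigma_Y\|_F\le K\sqrt{\log d}$.

The KLS theorem [17, 18] bounds the Poincaré constant of a log-concave law by a universal multiple of $\|\Sigma\|_{\rm op}$. After a constant rescaling, (A1) therefore covers all log-concave populations with bounded mean and covariance. Caffarelli's theorem [28] gives (A1′) for densities $e^{-V}$ with $V(x)-|x|^2/2$ convex and mean of norm at most 1.

The assumptions also cover *arbitrary* subpopulations, each of mass at least $1/K_0$, of a law $Q$ as in (A1) with diagonal covariance. Indeed, Cauchy–Schwarz and the Poincaré inequality for linear and quadratic functions give $\|\Sigma-\Sigma_Q\|_F\le3K_0$. So (A1) and (A2) hold with $K=4K_0$.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon$, independent of $d$ and $k$, with the following property. Assume (A1) and (A2), and let $1\le k\le d$. Given $n\ge(2k)^{c_\epsilon}\log d$ samples, ANCHOR with accuracy $\epsilon/C$ runs in time $d^{O(c_\epsilon)}$ and returns $\hat\beta\in\mathcal S_k$ such that*

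$$\Delta(\hat\beta)\ge\mathrm{OPT}_k-\epsilon-C\sqrt\delta$$

*with probability at least $0.9$. One may take $c_\epsilon=\exp\exp(\mathrm{poly}(1/\epsilon))$, and $c_\epsilon=\mathrm{poly}(1/\epsilon)$ under (A1′).*

The correlations may be arbitrary if the populations nearly share them.

**Theorem 2.** *Assume (A1) and (A3). With the same samples, time and probability, the variant in §4.3 returns $\hat\beta$ with $|\hat\beta|\le1$, $\|\hat\beta\|_0\le Ck/\epsilon^2$ and $\Delta(\hat\beta)\ge\mathrm{OPT}_k-\epsilon$.*

We next look for all the features responsible for a difference. Let $\mathrm{OPT}_k(T)$ be the optimum over vectors supported in $T$.

**Theorem 3.** *Assume (A1) and (A2) with $\delta\le\epsilon^2/C$. Given $\ell\ge0$, let $S$ be a smallest set with $\mathrm{OPT}_k(S^c)\le\ell$. With samples, time and probability as in Theorem 1, one can find $\hat S$ such that*

$$|\hat S|\le C|S|/\epsilon^2\qquad\text{and}\qquad\mathrm{OPT}_k(\hat S^c)\le\ell+\epsilon .$$

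The last two theorems show what cannot be improved.

**Theorem 4.** *There is $\epsilon_0>0$ such that, unless NP = RP, no polynomial-time algorithm with sample access returns $\hat\beta\in\mathcal S_k$ with $\Delta(\hat\beta)\ge\mathrm{OPT}_k-\epsilon_0$ with probability $0.9$ on all inputs of either of these types:*

*(a) $X,Y$ are centered Gaussians satisfying (A1′) and (A3), and $\Sigma_X-\Sigma_Y$ has rank one;*

*(b) $Y\sim N(0,I)$, and $X$ is an equal mixture of $N(0,I+A)$ and $N(0,I-A)$ with $\|A\|_{\rm op}\le1/2$.*

By (a), we cannot drop (A2) from Theorem 1 or demand exact sparsity in Theorem 2. By (b), sub-Gaussian tails cannot replace (A1), even with identity covariance.

A *statistical query* of tolerance $\vartheta$ asks for $\mathbb Ef(X)$ or $\mathbb Ef(Y)$ to within $\vartheta$, for some $f$ with $|f|\le1$.

**Theorem 5.** *For each small $\epsilon>0$ there is $k=\Theta(\epsilon^{-2/3})$ such that the following holds for $d\ge k$. Suppose an algorithm making $n_q$ queries of tolerance $\vartheta$ finds an $\epsilon$-optimal vector of $\mathcal S_k$, with probability at least $1/2$, for all pairs satisfying (A1′) with diagonal covariances. Then $n_q/\vartheta^2\ge\frac12\binom dk-1$.*

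## 6 Conclusion

A Poincaré inequality and a classical covariance condition make sparse nonparametric comparison tractable, including when $d$ far exceeds $n$. These are complexity results: the error is additive, the exponents are too large for direct use, and we report no experiments. It remains open whether time $d^{\mathrm{poly}(1/\epsilon)}$ suffices for all isotropic log-concave populations, and what the best exponent of $k$ in the sample size is.

# Supplementary Information

## S1 Proofs and Auxiliary Lemmas

### S1.1 Conventions and parameters

We take $1/\epsilon\ge2$ to be an integer, prove error bounds $O(\epsilon)$, and rescale $\epsilon$ at the end. Step 1 preserves all the assumptions and changes $\Delta$ by $O(\epsilon)$ on the unit ball. In §S1.1–S1.3, $X$ and $Y$ denote the smoothed populations, and statements about $X$ also apply to $Y$. Write

$$Z=X-\mu,\qquad q(b)=b^T\Sigma b,\qquad\chi_b(\omega)=\mathbb Ee^{i\omega b^TZ},$$

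and let $g$ be an independent standard normal scalar. For $|b|\le1$ and any matrix $M$,

$$\mathbb Ee^{|b^TX|/C}\le2,\qquad\mathrm{Var}(Z^TMZ)\le C\|M\|_F^2. \tag{3}$$

The first bound follows from exponential concentration under $Q$ [29]. The second follows from $\mathrm{Var}\,f(X)\le K\,\mathrm{Var}_Qf$ and the Poincaré inequality. In particular, the law of $b^TX$ is $C$-Lipschitz in $b$ for $W_2$, and so is $\Delta$. Under (A1′), Gaussian concentration also gives $\|b^TX\|_{L^j}\le C\sqrt j$.

Let $\Omega=\epsilon^{-8}$. Under (A1), take $t=\lceil e^{C\Omega}\rceil$ and $L=(Ct/\epsilon)^t$. Under (A1′), take $t=\lceil C\Omega^2\rceil$ and $L=3$. In both cases set

$$\eta=\Omega^{-4}/L,\qquad\rho=\Omega^{-5},\qquad\zeta=\Omega^{-2}(Ck)^{-2t}.$$

*Moment estimates.* There are at most $(d+1)^{2t}$ monomials of degree at most $2t$, and each has second moment $t^{O(t)}$ by (3) and Hölder's inequality. So $t^{O(t)}\zeta^{-2}\log d$ samples suffice for medians of means to estimate every entry of $\mu$, $\Sigma$, $S_i$ and $H_0$ to within $\zeta/4$, with probability $0.995$.

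*Held-out scores.* Round the entries of a $k'$-sparse candidate toward zero to multiples of $\epsilon/\sqrt{k'}$. This moves it by at most $\epsilon$, into a fixed set of size $(d/\epsilon)^{O(k')}$. Its score is the median of the empirical values of $\Delta$ over $Ck'\log(d/\epsilon)$ blocks of $C\epsilon^{-4}$ samples. By (3) and inequality (7) below, an empirical projection of $n_0$ samples has $\mathbb EW_2^2\le C/\sqrt{n_0}$ from its population. A union bound shows that all possible scores are accurate to $O(\epsilon)$, with probability $0.995$.

We condition on these two events.

### S1.2 Proof of Theorem 1

*Proof.* By Lemma 1, the programs in Step 2 are feasible. Their solutions are certificates of tolerance $\zeta$ for the true populations.

Let $\beta^*\in\mathcal S_k$ be optimal, and let $J$ index its $\min(k,\rho^{-2})$ largest entries in magnitude. The other entries have magnitude at most $\rho$. Round the entries in $J$ toward zero to multiples of $\rho^2$. This moves $\beta^*$ by at most $\rho$, and we keep the name $\beta^*$.

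By Lemma 2, the anchor satisfies $\mathcal N(z-\beta^*)\le\eta$ with probability at least $\frac12e^{-2\Gamma^2/\eta^2}$. Suppose it does, and consider the guesses in Step 5 that match $\beta^*$. Then (1) is feasible: take $m=\beta^*$, $s_i=(\beta_i^*)^2$, and $p$ the indicator of a $k$-set containing $J$ and the support of $\beta^*$.

Let $(m,s,p)$ be any solution. Cauchy–Schwarz gives $m\in\mathcal U_k$, and

$$\mathcal N(m-\beta^*)\le2\eta,\qquad\mu^T(m-\beta^*)=O(\epsilon^2),\qquad\sum_i\Sigma_{ii}\big(s_i-(\beta^*_i)^2\big)=O(\epsilon^2).$$

We claim that

$$m^T\Sigma^{\rm off}m-\beta^{*T}\Sigma^{\rm off}\beta^*=O(\epsilon^2+\delta). \tag{4}$$

In the spiked case, Step 3 finds $F$ with entries within $\zeta$ of $\Sigma^{\rm off}$. The left side of (4) is then at most $2k\zeta+2|F(m-\beta^*)|\le2k\zeta+4\eta$ in magnitude. In the restricted isometry case, $|u^T\Sigma^{\rm off}u'|\le\delta$ for $u,u'\in\mathcal S_k$. Since $\mathcal U_k\subseteq2\,\mathrm{conv}(\mathcal S_k)$ [30], each term of (4) is at most $4\delta$ in magnitude.

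Put $v=\sum_i\Sigma_{ii}(s_i-m_i^2)\ge0$. By (4), $q(m)+v-q(\beta^*)=O(\epsilon^2+\delta)$. Lemma 3 now gives

$$W_2(\beta^{*T}Z,\ m^TZ+\sqrt v\,g)=O(\epsilon+\sqrt\delta).$$

Let $\beta$ be the rounded vector before truncation. By Lemma 4, with probability at least $0.9$ for each population,

$$W_2(\beta^TZ,\ m^TZ+\sqrt v\,g)=O(\epsilon).$$

The variances of $\mu^T\beta$, $|\beta|^2$ and $\|\beta\|_0$ are at most $C\rho^2$, $\rho^2$ and $k$. By Chebyshev's inequality, with probability at least $0.9$ we have $\mu^T(\beta-m)=O(\rho)$ for both populations, $|\beta|^2\le1+10\rho$, and $\|\beta\|_0\le k+10\sqrt k$.

If $k\le\rho^{-2}$, then $p$ vanishes outside $J$ and truncation removes nothing. Otherwise it removes at most a fraction $10/\sqrt k\le10\rho$ of $|\beta|^2$. In both cases the recorded vector is within $O(\sqrt\rho)$ of $\beta$.

Thus, given a good anchor, with probability at least $1/2$ we record a vector in $\mathcal S_k$ whose two projected laws are within $O(\epsilon+\sqrt\delta)$ of those of $\beta^*$. Step 6 reduces the overall probability of missing such a vector to $1/(100d)$. Selection by score loses a further $O(\epsilon)$.

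The sample size is $(kt)^{O(t)}\log d$. There are $d^{O(t/\eta^2)}$ anchors and $(d/\rho)^{O(\rho^{-2})}$ guesses per anchor, and each program has size $d^{O(t)}$. Substituting the parameters gives both values of $c_\epsilon$. ∎

**Lemma 1.** *For every degree $t\ge1$ and every positive tolerance, $X$ has a Stein certificate with $L=3$ under (A1′), and with $L=(Ct/\epsilon)^t$ under (A1).*

*Proof.* It suffices to find $B$ satisfying (C1) exactly, together with

$$\sum_i|B_ia|^2\le L^2H_0(a,a),\qquad\sum_i\ \sup_{H_0(a,a)\le1}(u^TB_ia)^2\le L^2|u|^2. \tag{5}$$

Then $H=H_0+\zeta'I$ satisfies (C3) for any $\zeta'>0$, because $u^TB_iH^{-1}B_i^Tu=\sup_{H(a,a)\le1}(u^TB_ia)^2$.

*Case (A1′).* Write $X=\Phi(G)$, and let $G_s=sG+\sqrt{1-s^2}\,G'$ with $G'$ an independent copy of $G$. The Gaussian covariance identity gives

$$\mathbb E[Z_i\,p(X)]=\mathbb E[(\tau\nabla p(X))_i],\qquad\tau=\int_0^1D\Phi(G_s)D\Phi(G)^T\,ds .$$

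Here $\|\tau\|_{\rm op}\le1$ and $\mathbb E\tau=\Sigma$. Define $(B_ia)_j=\mathrm{Cov}(\tau_{ij},a(X))$. Then (C1) holds exactly. Since $\mathrm{Var}\,a(X)\le H_0(a,a)$, the second sum in (5) is at most $\mathbb E|\tau u|^2\le|u|^2$.

For the first sum, take $\|M\|_F=1$ and assume $\mathbb Ea(X)=0$. Apply the identity to $p(x)=(M(x-\mu))_i\,a(x)$ and sum over $i$:

$$\sum_{i,j}M_{ij}(B_ia)_j=\mathbb E[(Z^TMZ)\,a(X)]-\mathbb E[(MZ)^T\tau\nabla a(X)].$$

The Poincaré inequality gives $\mathbb E|MZ|^2\le1$ and $\mathrm{Var}(Z^TMZ)\le4$. So the right side is at most $3\sqrt{H_0(a,a)}$.

*Case (A1).* Define symmetric tensors $A_r(x)$ by

$$e^{\xi^Tx}/\mathbb Ee^{\xi^TX}=\sum_r\langle A_r(x),\xi^{\otimes r}\rangle,$$

and define $A_r^Q$ likewise from $Q$. For $r\ge1$, each has mean zero under its own law. For symmetric $T$ we have $\partial_i\langle A_r^Q,T\rangle=\langle A_{r-1}^Q,T(e_i,\cdot)\rangle$. The Poincaré inequality and induction therefore give $\|\langle A_r^Q,T\rangle\|_{L^2(Q)}\le\|T\|_F$. Under the law of $X$, this norm is at most $\sqrt K\|T\|_F$.

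The series $\mathbb Ee^{\xi^TX}/\mathbb E_Qe^{\xi^Tx}$ has constant term 1 and coefficients $\mathbb EA_r^Q(X)$ of Frobenius norm at most $\sqrt K$. By induction, its reciprocal has coefficients $b_r$ with $\|b_r\|_F\le(1+\sqrt K)^r$. Since $A_r=\sum_j\mathrm{Sym}(b_j\otimes A^Q_{r-j})$, we obtain $\|\langle A_r(X),T\rangle\|_{L^2}\le C^r\|T\|_F$. By duality,

$$\|\mathbb E[f(X)A_r(X)]\|_F\le C^r\sqrt{\mathrm{Var}f(X)}\qquad(r\ge1).$$

Let $\Lambda(\xi)=\log\mathbb Ee^{\xi^TZ}$, with cumulant tensors $\kappa_r=\nabla^r\Lambda(0)$. Compare Taylor coefficients in

$$\nabla\Lambda=\mathbb E[Ze^{\xi^TZ-\Lambda}],\qquad\nabla^2\Lambda=\mathbb E[ZZ^Te^{\xi^TZ-\Lambda}]-\nabla\Lambda\nabla\Lambda^T.$$

The first identity shows that the map $D_r:u\mapsto\kappa_{r+1}(u,\cdot)/r!=\mathbb E[(u^TZ)A_r(X)]$ has norm at most $C^r$. The second gives

$$\frac{\kappa_{r+2}(M,\cdot)}{r!}=\mathbb E[(Z^TMZ)A_r(X)]-\sum_{j=1}^{r-1}\mathrm{Sym}\big((D_j\otimes D_{r-j})M\big).$$

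With (3), it follows that for $r\ge1$,

$$\|\kappa_{r+2}(u,\cdot)\|_F\le C^r(r+1)!\,|u|,\qquad\|\kappa_{r+2}(M,\cdot)\|_F\le C^r(r+1)!\,\|M\|_F. \tag{6}$$

Now define

$$(B_ia)_j=\sum_{r=1}^t\frac{\langle\kappa_{r+2}(e_i,e_j,\cdot),\ \mathbb E\nabla^ra(X)\rangle}{(r+1)!}.$$

Expanding $\mathbb E[Z_ie^{\xi^TX}]=\partial_i\Lambda(\xi)\,\mathbb Ee^{\xi^TX}$ in $\xi$ gives $\mathbb E[Z_ip(X)]=\sum_{r\ge1}\langle\kappa_{r+1}(e_i,\cdot),\mathbb E\nabla^rp(X)\rangle/r!$ for polynomials $p$. This is (C1) with no error.

For a polynomial $h$, the Hermite expansion reads

$$\mathbb Eh(x+\epsilon G)^2=\sum_j\frac{\epsilon^{2j}}{j!}\,\|\mathbb E\nabla^jh(x+\epsilon G)\|_F^2 .$$

Apply this to each $\partial_ia$ and average over the unsmoothed part of $X$. We get $\|\mathbb E\nabla^ra(X)\|_F^2\le(r-1)!\,\epsilon^{2-2r}H_0(a,a)$. By Minkowski's inequality, the second bound in (6) now gives the first bound in (5), and the first bound in (6) gives the second. In both, $L\le\sum_{r\le t}C^r\sqrt{(r-1)!}\,\epsilon^{1-r}\le(Ct/\epsilon)^t$. ∎

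**Lemma 2.** *For each $\beta$ with $|\beta|\le1$, $\ \Pr(\mathcal N(z-\beta)\le\eta)\ge\frac12e^{-2\Gamma^2/\eta^2}$.*

*Proof.* For $d_1\times d_2$ matrices with $\sum_iM_iM_i^T\preceq I$ and $\sum_iM_i^TM_i\preceq I$, one has $\mathbb E\|\sum_iG_iM_i\|_{\rm op}\le\sqrt{2\log(d_1+d_2)}$ [31, Theorem 4.1.1]. By (C3), this applies to $M_i=B_iH^{-1/2}/L$. Also $\mathbb E|F_jG|\le\|F_j\|_F$. Hence $\mathbb E\mathcal N(G)\le\Gamma$.

By Markov's inequality, the symmetric set $E=\{\mathcal N\le\eta\}$ contains $z$ with probability at least $1/2$. With $\sigma=\eta/2\Gamma$, a change of variables and symmetry give

$$\Pr(z\in\beta+E)=e^{-|\beta|^2/2\sigma^2}\,\mathbb E\big[\mathbf 1_E(z)\cosh(\beta^Tz/\sigma^2)\big]\ge\tfrac12e^{-1/2\sigma^2}.\qquad∎$$

**Lemma 3.** *Let $N$ come from a certificate with the parameters of §S1.1. Suppose $\beta,m\in\mathcal U_k$, $N(\beta-m)\le2\eta$, $v\ge0$ and $|q(m)+v-q(\beta)|\le\theta$. Then*

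$$W_2(\beta^TZ,\ m^TZ+\sqrt v\,g)\le C(\epsilon+\sqrt\theta).$$

*Proof.* Fix $|\omega|\le\Omega$ and put $f(y)=e^{i\omega y}$. Let $u=\beta-m$, and let $b=m+su\in\mathcal U_k$ for $s\in[0,1]$. By convexity, $q(b)\le\bar q:=\max\{q(m),q(\beta)\}$. Direct differentiation gives

$$\Big|\frac d{ds}\Big[\chi_b(\omega)e^{-\omega^2(\bar q-q(b))/2}\Big]\Big|\le\Omega\,|R(f)|,\qquad R(f)=\mathbb E[(u^TZ)f(b^TX)]-(u^T\Sigma b)\,\mathbb Ef'(b^TX).$$

Take the polynomial $\varphi$ of Lemma 5, so that $|R(f)-R(\varphi)|\le C\Omega^{-2}$. Put $p(x)=\varphi(b^Tx)$ and $a(x)=\varphi'(b^Tx)$. Their coefficient vectors have $\ell_1$ norm at most $(C\sqrt k)^t$, because $\|b\|_1\le\sqrt k$.

We have $R(\varphi)=\sum_iu_iS_i(p)$ and $\partial_jp=b_ja$. Thus (C1) gives

$$|R(\varphi)|\le\Big|b^T\Big(\sum_iu_iB_i\Big)a\Big|+\zeta\|u\|_1\|p\|_1\le L\,N(u)\,|H^{1/2}a|+\Omega^{-2}.$$

By (C2), $|H^{1/2}a|^2\le\mathbb E|\varphi''(b^TX)|^2+\zeta\|a\|_1^2\le C\Omega^4$. Since $LN(u)\le2\Omega^{-4}$, we conclude that $|R(f)|\le C\Omega^{-2}$.

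Integrating in $s$ shows that the characteristic functions of

$$\beta^TZ+\sqrt{\bar q-q(\beta)}\,g\qquad\text{and}\qquad m^TZ+\sqrt{\bar q-q(m)}\,g$$

differ by at most $C/\Omega$ on $[-\Omega,\Omega]$. By Lemma 6, these variables are within $C\epsilon$ in $W_2$. Finally, $v\ge0$ implies $\bar q-q(\beta)\le\theta$ and $|\bar q-q(m)-v|\le\theta$. Adjusting the two Gaussian terms costs at most $2\sqrt\theta$. ∎

**Lemma 4.** *Let $\beta$ be the rounding of a solution of (1), before truncation, and let $v=\sum_i\Sigma_{ii}(s_i-m_i^2)$. With probability at least $0.9$ over $\beta$, $\ W_2(\beta^TZ,\ m^TZ+\sqrt v\,g)\le C\epsilon$.*

*Proof.* The entries of $w=\beta-m$ are independent, centered and bounded by $2\rho$. Their variances satisfy $\sigma_i^2\le\rho^2$ and $\sum_i\sigma_i^2\le1$. Fix $|\omega|\le\Omega$ and let $\psi(x)=\mathbb E_we^{i\omega w^Tx}$. Replacing the $w_i$ by Gaussians one at a time gives

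$$\Big|\psi(x)-e^{-\omega^2\sum_i\sigma_i^2x_i^2/2}\Big|\le C\Omega^3\rho\sum_i\sigma_i^2|x_i|^3 .$$

Let $Z'$ be an independent copy of $Z$. The sum $\sum_i\sigma_i^2x_i^2$ has mean $v$ at $x=Z$, and mean $2v$ at $x=Z-Z'$. By (3), its variance is at most $C\sum_i\sigma_i^4\le C\rho^2$ in both cases. With $\alpha=e^{-\omega^2v/2}$, it follows that

$$\mathbb E|\psi(Z)-\alpha|+\mathbb E|\psi(Z-Z')-\alpha^2|\le C\Omega^3\rho=C\Omega^{-2}.$$

Expanding the square,

$$\mathbb E_w|\chi_\beta(\omega)-\alpha\chi_m(\omega)|^2=\mathbb E\Big[e^{i\omega m^T(Z-Z')}\big(\psi(Z-Z')-\alpha\psi(Z)-\alpha\overline{\psi(Z')}+\alpha^2\big)\Big]\le C\Omega^{-2}.$$

The integral in Lemma 6 therefore has expectation at most $C/\Omega$. Also $\mathbb E|\beta|^2\le1$. By Markov's inequality, with probability $0.9$ the integral is $O(1/\Omega)$ and $|\beta|\le5$. Lemma 6 then applies. ∎

**Lemma 5.** *Let $|\omega|\le\Omega$ and $f(y)=e^{i\omega y}$. There is a complex polynomial $\varphi$ of degree at most $t$, with coefficient norm $\|\varphi\|_1\le C^t$, such that $\|(f-\varphi)^{(l)}(b^TX)\|_{L^2}\le\Omega^{-2}$ for $l=0,1,2$ and all $|b|\le1$.*

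*Proof.* Under (A1′), take the Taylor polynomial. Its coefficient norm is at most $e^\Omega$, and the error is at most $\Omega^l(C\Omega/\sqrt t)^{t+1-l}$.

Under (A1), let $h(w)=ic\operatorname{artanh}w$ on the unit disc, so that $|\mathrm{Re}\,h|<c$. By (3), a small constant $c$ ensures $\|e^{h(w)b^TX}\|_{L^2}\le2$. Expand $e^{h(w)y}=\sum_jP_j(y)w^j$, a generating function of Meixner–Pollaczek type. Since $h(0)=0$, we have $\deg P_j\le j$.

Put $w_0=\tanh(\omega/c)$ and $r=(1+\tanh(\Omega/c))/2$. Then $h(w_0)=i\omega$, $|w_0|\le r^2$ and $1-r\ge e^{-C\Omega}$. Moreover $|h|\le C\Omega$ on $|w|=r$. Cauchy's formula on that circle gives

$$\|P_j^{(l)}(b^TX)\|_{L^2}\le C\Omega^2r^{-j},\qquad\|P_j\|_1\le e^{C\Omega}r^{-j}.$$

So $\varphi=\sum_{j\le t}w_0^jP_j$ has error at most $C\Omega^2r^t/(1-r)$ and coefficient norm at most $(t+1)e^{C\Omega}$. In both cases the chosen $t$ suffices. ∎

**Lemma 6.** *Let $U,V$ be real variables with $\mathbb Ee^{|U|/C},\mathbb Ee^{|V|/C}\le2$ and characteristic functions $\chi_U,\chi_V$. Then*

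$$W_2(U,V)^8\le C\Big(\frac1\Omega+\int_{1/\Omega}^\Omega\frac{|\chi_U(\omega)-\chi_V(\omega)|^2}{\omega^2}\,d\omega\Big).$$

*Proof.* Let $D$ be the difference of the two distribution functions. Since $(x-y)^2\le2\big|x|x|-y|y|\big|$, the monotone coupling gives, for any two laws with finite variance,

$$W_2^2\le4\int|y|\,|D(y)|\,dy. \tag{7}$$

By Hölder's inequality, this is at most $4(\int D^2)^{1/4}(\int|y|^{4/3}|D|^{2/3})^{3/4}$. The last factor is bounded because $|D(y)|\le2e^{-|y|/C}$. By Plancherel's theorem, $\int D^2=\frac1\pi\int_0^\infty|\chi_U-\chi_V|^2\omega^{-2}d\omega$. Outside $[1/\Omega,\Omega]$, use $|\chi_U-\chi_V|\le\min(2,C\omega)$. ∎

### S1.3 Proof of Theorem 2

*Proof.* Let $\beta^*$ be optimal. As before, some anchor and some guesses $a_X,a_Y$ make $\beta^*$ feasible in (2). The minimizer $m$ then satisfies $\mathcal N(m-\beta^*)\le2\eta$ and $q_X(m)\le q_X(\beta^*)+O(\epsilon^2)$. It also matches both means to within $O(\epsilon^2)$.

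By (A3), the spiked argument for (4) applies to $\Sigma_X-\Sigma_Y$. It gives

$$q_Y(\beta^*)-q_Y(m)=q_X(\beta^*)-q_X(m)+O(\epsilon^2).$$

Lemma 3 thus applies to both populations with the same $v=\max\{0,q_X(\beta^*)-q_X(m)\}$. Adding common independent noise cannot increase $W_2$, so

$$\Delta(\beta^*)\le W_2(m^TX+\sqrt v\,g,\ m^TY+\sqrt v\,g)+O(\epsilon)\le\Delta(m)+O(\epsilon).$$

Keeping the $k'=\lceil k/\epsilon^2\rceil$ largest entries of $m$ discards squared norm at most $\|m\|_1^2/k'\le\epsilon^2$. This step and the selection by score each cost $O(\epsilon)$. ∎

### S1.4 Proof of Theorem 3

*Proof.* Start with $T=\{1,\dots,d\}$. In each round, run ANCHOR with sparsity $\min(k,|T|)$, with $J\subseteq T$ and $p_i=0$ outside $T$. Choose its accuracy so that the optimization error is at most $\epsilon/4$ and all scores are within $\epsilon/4$ of $\Delta$.

The two data events of §S1.1 do not depend on $T$, so the same samples serve in every round. There are at most $d$ rounds, and the internal randomness succeeds in all of them with probability $0.99$.

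If $T$ is empty, or the returned $\hat\beta$ has score at most $\ell+\epsilon/2$, output $\hat S=T^c$. In that case $\mathrm{OPT}_k(T)\le\ell+\epsilon$. Otherwise delete one feature $i$ from $T$, chosen with probability $\hat\beta_i^2/|\hat\beta|^2$, and continue.

In a round that deletes a feature, $\Delta(\hat\beta)>\ell+\epsilon/4$, while $\Delta(\hat\beta_{S^c})\le\ell$. Since $\Delta$ is $C$-Lipschitz, $|\hat\beta_S|\ge\epsilon/C$. The deleted feature therefore lies in $S$ with conditional probability at least $\epsilon^2/C$. At most $|S|$ deletions can lie in $S$, so $\mathbb E|\hat S|\le C|S|/\epsilon^2$. Markov's inequality completes the proof. ∎

### S1.5 Proof of Theorem 4

*Proof.* We use three-dimensional matching on $h$ elements, each lying in at most $B$ triples. For suitable constants $B$ and $\alpha\in(0,1)$, it is NP-hard to distinguish instances with a perfect matching (YES) from instances where every matching has at most $h/3-\alpha h$ triples (NO) [32].

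If $h/3$ triples leave $j$ elements uncovered, then deleting at most $j$ of them yields a matching. In a NO instance, any $h/3$ triples thus miss at least $\alpha h$ elements.

Let $M$ have column $0$ equal to $\mathbf 1/\sqrt h$, and one indicator column for each triple. Then $\|M\|_{\rm op}^2\le c:=1+3B$. Set $k=h/3+1$.

- In a YES instance, put weight $1$ on column $0$ and $-1/\sqrt h$ on the matching, then normalize. This gives a unit vector $\beta^\circ\in\mathcal S_k$ with $M\beta^\circ=0$ and $(\beta^\circ_0)^2=3/4$.
- In a NO instance, $|M\beta|^2\ge\alpha\beta_0^2$ for every $\beta\in\mathcal S_k$.

(a) Take $Y\sim N(0,M^TM)$ and $X\sim N(0,M^TM+\alpha e_0e_0^T)$. Then

$$\Delta(\beta)=\sqrt{|M\beta|^2+\alpha\beta_0^2}-|M\beta| .$$

So $\mathrm{OPT}_k\ge\sqrt{3\alpha}/2$ for YES, and $\mathrm{OPT}_k\le(\sqrt2-1)\sqrt\alpha$ for NO. Dividing both populations by $\sqrt{c+1}$ ensures (A1′) and (A3) and leaves a constant gap.

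(b) Let $A_0=cI-M^TM+\alpha e_0e_0^T\succeq0$ and $c'=c+3\alpha/4$. For YES, $\beta^{\circ T}A_0\beta^\circ=c'$. For NO, every unit $\beta\in\mathcal S_k$ has $\beta^TA_0\beta\le c$.

Let $\phi(a)$ be the $W_2$ distance from $\frac12N(0,1+a)+\frac12N(0,1-a)$ to $N(0,1)$. This function is continuous and vanishes only at $0$. Its smallest maximizer $a^*$ on $[0,1/4]$ is therefore positive, and

$$\phi(a^*)>\max\{\phi(a):0\le a\le a^*c/c'\}.$$

By continuity we may replace $a^*$ by a nearby rational number. Take $A=a^*A_0/c'$, which has norm at most $1/2$. For unit vectors, $\Delta(\beta)=\phi(\beta^TA\beta)$. The displayed inequality is then a constant gap between YES and NO.

In both cases we can generate samples to any polynomial number of bits, and evaluate $\Delta(\hat\beta)$ to constant accuracy, in polynomial time. With $\epsilon_0$ below half of each gap, the assumed algorithm decides the matching problem with one-sided error. ∎

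### S1.6 Proof of Theorem 5

*Proof.* Let $\nu$ be the standard normal law conditioned on $[-1,1]$. Its characteristic function $\chi$ is real. Integration by parts gives $\chi(\omega)=c\sin(\omega)/\omega+O(\omega^{-2})$ with $c>0$, so $\chi$ has a zero $\lambda$. Necessarily $\lambda>1$.

Let $Y\sim\nu^{\otimes d}$, and take $k\ge4$ even. For each $k$-set $S$, let $X^{(S)}$ have density $1+ah_S$ with respect to $Y$, where

$$h_S(x)=\cos\Big(\lambda\sum_{i\in S}x_i\Big),\qquad a=\frac1{8\lambda^2k}.$$

The Hessian of $\log(1+ah_S)$ has norm at most $4a\lambda^2k=1/2$. By [28], both populations satisfy (A1′) after division by $\sqrt2$.

Integrating out any coordinate of $S$ annihilates $h_S$. Hence both covariances are diagonal, and $\Delta(\beta)=0$ for every $\beta\in\mathcal S_k$ whose support is not $S$. For $\beta=\mathbf 1_S/\sqrt k$, the 1-Lipschitz test function $\cos(\lambda\sqrt k\,y)/(\lambda\sqrt k)$ gives

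$$\Delta(\beta)\ge\frac{a\,\mathbb Eh_S(Y)^2}{\lambda\sqrt k}=\frac{a\,(1+\chi(2\lambda)^k)}{2\lambda\sqrt k}\ge\frac{k^{-3/2}}{16\lambda^3}.$$

For a suitable $k=\Theta(\epsilon^{-2/3})$, every $\epsilon$-optimal vector therefore has support exactly $S$.

The functions $h_S$ are orthogonal in $L^2(\nu^{\otimes d})$, as one sees by integrating out a coordinate of $S\setminus S'$. They have norm at most 1. By Bessel's inequality, for each query $f$, the answer $\mathbb Ef(Y)$ is valid for all but at most $\vartheta^{-2}$ sets $S$.

Fix the algorithm's random bits and answer every query in this way. These answers are valid, and the output is the same, for all but $n_q/\vartheta^2$ sets. For uniformly random $S$, the success probability is thus at most $(n_q/\vartheta^2+1)/\binom dk$. ∎
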